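# A Signed Steplength Rule and Global Convergence of Broyden-Like Method through Singular Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Fukushima proved that a Broyden-like method converges globally and superlinearly if a level set of the residual is bounded and the Jacobian is Lipschitz continuous and nonsingular on that set. We remove nonsingularity on the level set by changing the steplength rule. The new method keeps Broyden's direction and update, accepts any initial matrix, and uses one function value per iteration. It allows negative steplengths and may restart with shorter steps. We assume that the Newton path from the initial point is bounded, that the Jacobian is Lipschitz continuous near it, that the Jacobian determinant has one strict sign where the path meets the initial function value, and that a generic rank condition holds. These assumptions follow from those of Li and Fukushima, and they allow the path to cross singular points. Under them the method finds arbitrarily small residuals. If the path ends at a nonsingular solution, there are finitely many restarts and the convergence is Q-superlinear. We then bound the number of evaluations polynomially in a condition measure of the path, with no further dependence on the dimension.

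**Key words:** Broyden-like method, derivative-free steplength, singular Jacobian, global Newton method, superlinear convergence

**AMS subject classification:** 65H10, 65H20

## 1. Introduction

Let $F:R^n\to R^n$ be continuously differentiable, with Jacobian $F'$. We seek a solution of
$$F(x)=0 \tag{1.1}$$
from values of $F$ alone, starting at a point $x_0$ with $F(x_0)\ne0$. We write $F_k=F(x_k)$. Broyden's method [4] moves along $p_k=-B_k^{-1}F_k$ and corrects the matrix $B_k$ by a rank one term. Its local superlinear convergence was proved in [5], and explicit local rates are given in [14]. Griewank [9] obtained global convergence with a derivative-free line search. Li and Fukushima [13] gave a line search that is always well defined, and proved global and superlinear convergence under the following hypothesis, where $\eta>0$ is a parameter of their method.

**Assumption A** The set $\Omega=\{x:\|F(x)\|\le e^\eta\|F_0\|\}$ is bounded, and $F'$ is Lipschitz continuous and nonsingular on $\Omega$.

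Nonsingularity on all of $\Omega$ is a severe requirement. It excludes every local minimizer of $\|F\|$ in $\Omega$ that is not a solution. Li and Fukushima left the weakening of their hypotheses as an open question. Burdakov and Kamandi [6] extended the theorem to multipoint updates, but kept this requirement. Other global results for quasi-Newton methods use monotonicity [11], nonexpansiveness [18], or uniformly linearly independent directions [15].

When derivatives are available, singular points need not be an obstacle. Define the *Newton path* $\Gamma$ as the connected component containing $x_0$ of
$$\{x : F(x)=tF_0\ \text{ for some } t\in(0,1]\}.$$
The methods of Branin [3], Smale [17], Keller [12] and Hirsch and Smale [10] follow this path, reversing the Newton direction when $\det F'$ changes sign. The following hypothesis is of the kind used in that theory.

**Assumption B**

(i) $\Gamma$ is bounded.

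(ii) $F'$ is Lipschitz continuous on a neighborhood of the closure $\bar\Gamma$.

(iii) $\det F'(x)\det F'(x_0)>0$ for every $x\in\Gamma$ with $F(x)=F_0$.

(iv) The matrix $[F'(x),F_0]$ has rank $n$ for every $x\in\Gamma$.

Assumption A implies Assumption B, since $\bar\Gamma$ is connected and lies in the interior of $\Omega$. Condition (iii) holds, for instance, if $F'(x_0)$ is nonsingular and $F$ takes the value $F_0$ only at $x_0$. If $F'$ is locally Lipschitz continuous, then (iv) holds for almost every $x_0$ at which $F'$ is nonsingular.

Broyden updates have long been used in predictor–corrector continuation; see Georg [8] and [1, Chapter 7]. Simplicial methods also follow paths without derivatives and can converge fast [16], but they need $n+1$ function values to form a simplex. To our knowledge, it has not been proved that Broyden's iteration itself can follow a path through singular points, with no corrector, no difference approximation of the Jacobian and no accuracy requirement on $B_0$. The difficulty is that $B_k$ need not approximate $F'(x_k)$. Hence the sign of $\det B_k$ does not indicate which way to go, and a single direction $p_k$ may be far from the tangent.

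The aim of this paper is to show that a suitable steplength overcomes this difficulty. We orient each step by a chord spanning many earlier steps. Under Assumption B, the resulting method, with restarts, finds arbitrarily small residuals (Theorem 3.1). If $\bar\Gamma$ contains a solution with nonsingular Jacobian, as it does under Assumption A, the method converges Q-superlinearly and obeys an explicit evaluation bound (Theorem 3.2).

Section 2 shows that the line search of [13] can fail under Assumption B, introduces the new rule, and analyzes it for a fixed step radius. Section 3 adds restarts, proves the main theorems, and applies them to proper mappings and to a Brouwer-type boundary condition. Section 4 shows that the unmodified method of [13], with sufficiently large line search constants, needs its hypotheses only along the Newton path.

Throughout, $\|\cdot\|$ denotes the Euclidean or spectral norm and $\|\cdot\|_F$ the Frobenius norm.

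## 2. Signed-Step Quasi-Newton Method

All methods in this paper use the Broyden-like update
$$B_{k+1}=B_k+\theta_k\frac{(y_k-B_ks_k)s_k^T}{\|s_k\|^2},\qquad |\theta_k-1|\le\bar\theta<1, \tag{2.1}$$
where $s_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$.

We begin by recalling the method of [13]. Its parameters are $\rho,\beta\in(0,1)$, $\sigma_1,\sigma_2>0$ and $\eta_k>0$ with $\sum\eta_k\le\eta$. It keeps $B_k$ nonsingular and sets $s_k=\lambda_kp_k$. It takes $\lambda_k=1$ if
$$\|F(x_k+p_k)\|\le\rho\|F_k\|-\sigma_2\|p_k\|^2. \tag{2.2}$$
Otherwise $\lambda_k$ is the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that
$$\|F(x_k+\lambda p_k)\|\le(1+\eta_k)\|F_k\|-\sigma_1\|\lambda p_k\|^2. \tag{2.3}$$
With $\sigma=\min\{\sigma_1,\sigma_2\}$, these tests give
$$\|F_j\|\le e^\eta\|F_i\|\quad(i\le j),\qquad \sum_k\|s_k\|^2\le\omega^2:=\frac{(1+\eta e^\eta)\|F_0\|}{\sigma}. \tag{2.4}$$
The next example shows that no choice of parameters makes this method converge on all problems satisfying Assumption B.

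**Example.** Fix the parameters and any $n$. Let $\epsilon=e^{-\eta}/8$ and
$$F(x)=\Big[\big(\|x\|^2/R^2-1\big)^2+\epsilon\Big]\frac{x}{R},\qquad 2R\le\|x_0\|\le3R.$$
Then $\|F(x)\|=f(\|x\|/R)$, where $f(t)=t((t^2-1)^2+\epsilon)$. We have $f'>0$ on $[1,\infty)$ and $f<f(2)$ on $[0,1]$. So $\Gamma=\{tx_0:0<t\le1\}$, and only $x_0$ is mapped to $F_0$. On $\Gamma$, the Jacobian acts on $x_0^\perp$ as a positive multiple of the identity, and both $F'(x_0)$ and $F'(0)$ are nonsingular. Thus Assumption B holds, and the path ends at a nonsingular solution.

Choose $\delta\in(0,1/4)$ such that $f\le2\epsilon$ on $[1-\delta,1]$ and $f>1/4$ on $[1/2-\delta,1/2]$. As $\|F_0\|\le f(3)$, we can take $R\ge\omega/\delta$ for all these initial points. By (2.4), $\|x_k\|/R$ changes by at most $\delta$ per step. To reach $1/2$, it must visit the first interval and then the second, which contradicts the first inequality in (2.4). Hence $\|x_k\|>R/2$ for all $k$, whatever $B_0$ is.

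We therefore give up norm descent. Given a radius $h\in(0,1)$, put
$$m=\lceil h^{-1/2}\rceil,\qquad r=h^{1/4},\qquad \Delta_k=\min\{h,\ m\|F_k\|\}.$$

**Procedure 1 (Signed Step):**
If $B_k$ is nonsingular, let $p_k=-B_k^{-1}F_k$ and $q_k=\min\{1,\Delta_k/\|p_k\|\}p_k$. Otherwise let $q_k$ be a null vector of $B_k$ of length $\Delta_k$. If
$$k\ge m,\qquad \min_{i\le k}\|F_i\|>r\qquad\text{and}\qquad q_k^T(x_k-x_{k-m})<0,$$
reverse the step by setting $s_k:=-q_k$. Otherwise set $s_k:=q_k$.

**Algorithm 1 (Signed-Step Quasi-Newton Method):**

**Step 0.** Choose $h\in(0,1)$, $\bar\theta\in[0,1)$, $x_0\in R^n$ and any $B_0\in R^{n\times n}$. Set $k:=0$.

**Step 1.** If $F_k=0$, stop. Otherwise compute $s_k$ by Procedure 1.

**Step 2.** Set $x_{k+1}:=x_k+s_k$, evaluate $F_{k+1}$, and compute $B_{k+1}$ by (2.1).

**Step 3.** Increase $k$ by one and return to Step 1.

One may choose $\theta_k$ to keep $B_k$ nonsingular, as in [13], or simply take $\theta_k\equiv1$. In every case there is a $\lambda_k\in[-1,1]$ such that
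$$B_ks_k=-\lambda_kF_k,\qquad 0<\|s_k\|\le\Delta_k,\qquad \|s_k\|=\Delta_k\ \text{ if }|\lambda_k|<1. \tag{2.5}$$
Moreover, $\lambda_k\ge0$ unless the step is reversed. Define
$$d_k=\frac{s_k}{\|s_k\|},\qquad e_k=\frac{y_k-B_ks_k}{\|s_k\|},\qquad \zeta_k=\|e_k\|,\qquad A_k=\int_0^1F'(x_k+ts_k)\,dt.$$
Then $e_k=(A_k-B_k)d_k$ and
$$F_{k+1}=(1-\lambda_k)F_k+\|s_k\|e_k. \tag{2.6}$$

The first lemma is essentially that of Griewank [9] and Li and Fukushima [13, Lemma 2.6]. It holds for arbitrary nonzero steps.

**Lemma 2.1** *Suppose that $\|F'(x)-F'(y)\|_F\le L\|x-y\|$ on each segment $[x_i,x_{i+1}]$, $i<k$. Then*
$$\|B_k-F'(x_k)\|_F^2+(1-\bar\theta^2)\sum_{i<k}\zeta_i^2\le\Big(\|B_0-F'(x_0)\|_F+L\sum_{i<k}\|s_i\|\Big)^2.$$

**Proof** Since $B_{i+1}-A_i=(B_i-A_i)(I-\theta_id_id_i^T)$, we have
$$\|B_{i+1}-A_i\|_F^2=\|B_i-A_i\|_F^2-\theta_i(2-\theta_i)\zeta_i^2.$$
Both $F'(x_i)$ and $F'(x_{i+1})$ lie within $L\|s_i\|/2$ of $A_i$. Put
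$$\Psi_i=\Big(\|B_i-F'(x_i)\|_F^2+\sum_{j<i}\theta_j(2-\theta_j)\zeta_j^2\Big)^{1/2}.$$
Two uses of the triangle inequality give $\Psi_{i+1}\le\Psi_i+L\|s_i\|$. The claim follows because $\theta_j(2-\theta_j)\ge1-\bar\theta^2$. □

Next we measure the conditioning of a path. Let $c=F_0/\|F_0\|$ and $Q=I-cc^T$.

**Definition.** Let $K\ge2$. Let $z:[0,\ell]\to R^n$ be a $C^1$ curve with $z(0)=x_0$ and unit tangent $v=z'$, such that $F(z(t))=\tau(t)c$ with $\tau\ge0$ and $\tau'(0)<0$. We call $z$ a *$K$-regular arc* if the following conditions hold.

(R1) The numbers $\ell$, $\|F'(x_0)^{-1}\|$, $\|B_0-F'(x_0)\|_F$ and $(1-\bar\theta^2)^{-1}$ are at most $K$.

(R2) On the set $U$ of points within distance $1/K$ of the arc, $\|F'(x)\|\le K$ and $\|F'(x)-F'(y)\|_F\le K\|x-y\|$.

(R3) $\|QF'(z(t))w\|\ge\|w\|/K$ whenever $w\perp v(t)$.

(R4) $\tau(t)\le K\tau(s)$ whenever $s\le t$.

The arc is *complete* if, in addition, $x^*=z(\ell)$ solves (1.1), $\|F'(x^*)^{-1}\|\le K$, and $\|z(t)-x^*\|\le K\tau(t)$ for all $t$.

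These conditions allow $F'$ to be singular at interior points of the arc, and they allow $\tau$ to increase.

**Convention.** The letter $C$ stands for $K^a$, where $a$ is an absolute constant that may change between occurrences. The phrase "$h$ is small" means $h\le1/C$. In particular, $C$ depends on none of $n$, $h$, $k$.

For unit vectors $d,v$ with $d^Tv\ge0$, we have
$$\|d-v\|\le\sqrt2\,\|(I-vv^T)d\|. \tag{2.7}$$
On a $K$-regular arc, $F'(z)v=\tau'c$, and so $QF'(z)v=0$. Hence (R2) gives $\|QF'(z(t))v(s)\|\le K|t-s|$. By (R3), (2.7) and continuity, $v$ is Lipschitz continuous with constant $\sqrt2K^2$. Consequently $\tau'=c^TF'(z)v$ is Lipschitz continuous with constant $C$.

The following lemma is the main step of the analysis.

**Lemma 2.2** *Let $z$ be a $K$-regular arc and let $h$ be small. Let $T$ be the least $k$ such that $k=\lfloor\ell/h\rfloor$ or $\|F_k\|\le r$. Then Algorithm 1 satisfies*
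$$\|x_k-z(kh)\|\le C\sqrt h\qquad(k\le T). \tag{2.8}$$
*For $k<T$, we also have $[x_k,x_{k+1}]\subset U$, $\|s_k\|=h$ and $\|F_{k+1}\|\le2\|F_k\|$.*

**Proof** Write $z_i,v_i,\tau_i$ for the values of $z,v,\tau$ at $ih$. Let $u_i=x_i-z_i$ and $g_i=F_i/\|F_i\|$. Fix $k<T$ and assume that
$$\|u_i\|\le h^{1/3}\qquad(i\le k),$$
which is true for $k=0$. From this hypothesis alone we derive $\|u_{k+1}\|\le C\sqrt h$. For small $h$ that bound is at most $h^{1/3}$, so the lemma follows by induction.

*(a) Preliminary bounds.* We have $\|u_{k+1}\|\le h^{1/3}+2h\le3h^{1/3}$. Thus the segments $[x_i,x_{i+1}]$ for $i\le k$, and $[z_i,x_i]$ for $i\le k+1$, lie in $U$. Since $(k+1)h\le\ell\le K$, Lemma 2.1 gives
$$\|B_i\|\le C\quad(i\le k+1),\qquad \sum_{i\le k}\zeta_i^2\le C. \tag{2.9}$$
For $i\le k$ we have $\|F_i\|>r$. Hence $\Delta_i=h$ and $|\lambda_i|r\le\|B_is_i\|\le Ch$. It follows that $|\lambda_i|<1$, and so $\|s_i\|=h$ by (2.5). Also $\|y_i\|\le Kh\le r/2$, which gives $\|F_{i+1}\|\le2\|F_i\|$ and $\|F_{i+1}\|\ge r/2$.

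For $i\le k+1$ we have $|\,\|F_i\|-\tau_i|\le3Kh^{1/3}\le r/4\le\|F_i\|/2$. Together with (R4), this yields
$$\|F_j\|\le3K\|F_i\|\qquad(i\le j\le k+1). \tag{2.10}$$

*(b) The direction of the residual.* For nonzero vectors $p,q$, we have $\|\,p/\|p\|-q/\|q\|\,\|\le2\|p-q\|/\|p\|$. Since $1-\lambda_i>0$, equation (2.6) gives $\|g_{i+1}-g_i\|\le2h\zeta_i/\|F_{i+1}\|$. Now $g_0=c$, so (2.9), (2.10) and the Cauchy–Schwarz inequality give, for $j\le k+1$,
$$\|QF_j\|\le\|F_j\|\,\|g_j-c\|\le6Kh\sum_{i<j}\zeta_i\le C\sqrt h. \tag{2.11}$$
As $\|F_j\|\ge r/2$, we obtain
$$\xi_j:=\|g_j-c\|+\|u_j\|+h\le Ch^{1/4}.$$

*(c) The direction of the steps.* Let $i\le k$. Then $B_id_i=-\mu_ig_i$, where $\mu_i=\lambda_i\|F_i\|/h$ and $|\mu_i|\le C$. Since $A_id_i=B_id_i+e_i$ and $\|A_i-F'(z_i)\|\le K(\|u_i\|+h)$, we have
$$\|F'(z_i)d_i+\mu_ic\|\le\zeta_i+C\xi_i. \tag{2.12}$$
Applying $Q$ and using (R3) and (2.7), we get
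$$\min\{\|d_i-v_i\|,\|d_i+v_i\|\}\le\sqrt2K(\zeta_i+C\xi_i). \tag{2.13}$$
Put $\epsilon=1/(32K^3)$. Call $i$ *good* if $\zeta_i\le\epsilon$, and *bad* otherwise. By (2.9), at most $C$ indices $i\le k$ are bad. For good $i$ and small $h$, the right side of (2.12) is at most $2\epsilon$, and that of (2.13) is at most $1/(8K^2)$.

We claim that $d_i^Tv_i>0$ for every good $i\le k$. If not, let $i$ be the first good index for which this fails. Then $\|d_i+v_i\|\le1/(8K^2)$.

Suppose that $i<m$. The step is not reversed, so $\mu_i\ge0$, and (2.12) gives $c^TF'(z_i)d_i\le2\epsilon$. On the other hand, $\tau'(0)\le-1/K$ by (R1), and $ih\le2\sqrt h$. Hence $\tau'(ih)\le-1/(2K)$ and
$$c^TF'(z_i)d_i\ge-\tau'(ih)-K\|d_i+v_i\|\ge\frac{3}{8K}>2\epsilon.$$
This is a contradiction.

Suppose that $i\ge m$, and put
$$\bar d=\frac{x_i-x_{i-m}}{mh}=\frac1m\sum_{j=i-m}^{i-1}d_j.$$
Each good $j<i$ has $\|d_j-v_j\|\le1/32$, and each bad one has $\|d_j-v_j\|\le2$. Since $v$ is Lipschitz continuous,
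$$\|\bar d-v_i\|\le\frac1{32}+\frac Cm+Cmh\le\frac14.$$
Therefore $d_i^T\bar d\le-1+\|d_i+v_i\|+\|\bar d-v_i\|<0$. But $m\le i<T$, so Procedure 1 ensures $d_i^T\bar d\ge0$. This contradiction proves the claim.

For good $i$, (2.13) now bounds $\|d_i-v_i\|$. For bad $i$, we have $\|d_i-v_i\|\le2\zeta_i/\epsilon$. Thus
$$\sum_{i\le k}\|d_i-v_i\|^2\le C\Big(1+\sum_{i\le k}\xi_i^2\Big)\le Ch^{-1/2}. \tag{2.14}$$

*(d) The position.* Write $u_j=\alpha_jv_j+w_j$ with $w_j\perp v_j$. Since $QF(z_j)=0$, Taylor's formula, (R3) and (2.11) give, for $j\le k+1$,
$$\|w_j\|\le K\|QF_j\|+K^2\|u_j\|^2/2\le C\sqrt h. \tag{2.15}$$
For the tangential part we use
$$\alpha_{j+1}-\alpha_j=(v_{j+1}-v_j)^Tu_j+v_{j+1}^T(u_{j+1}-u_j).$$
Because $(v_{j+1}-v_j)^Tv_j=-\frac12\|v_{j+1}-v_j\|^2$, the first term is at most $Ch\|w_j\|+Ch^2$ in modulus. Further, $u_{j+1}-u_j$ differs from $h(d_j-v_j)$ by at most $Ch^2$, and $v_j^T(d_j-v_j)=-\frac12\|d_j-v_j\|^2$. So the second term is at most $h\|d_j-v_j\|^2+Ch^2$ in modulus. Since $\alpha_0=0$,
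$$|\alpha_{k+1}|\le Ch\sum_{j\le k}\big(\|w_j\|+\|d_j-v_j\|^2+h\big). \tag{2.16}$$
By (2.14) and (2.15), the right side is at most $C\sqrt h$. Hence $\|u_{k+1}\|\le C\sqrt h$, as required. □

We now turn to convergence. Define
$$\kappa_i=\frac{\|F_{i+1}\|}{\|F_i\|},\qquad S_k=\sum_{i<k}\kappa_i^2.$$
As in the local analysis of [14], a bound on $S_k$ gives a rate through the arithmetic–geometric mean inequality:
$$\|F_k\|\le(S_k/k)^{k/2}\|F_0\|. \tag{2.17}$$

**Theorem 2.1** *Let $z$ be a complete $K$-regular arc ending at $x^*$, and let $h$ be small. Then Algorithm 1 either stops at $x^*$, or converges to $x^*$ Q-superlinearly with $\lambda_k=1$ for all large $k$. For every $k\ge1$,*
$$S_k\le\frac Ch,\qquad \|F_k\|\le\Big(\frac{C}{hk}\Big)^{k/2}\|F_0\|. \tag{2.18}$$

**Proof** Let $V\subset U$ be the closed ball of radius $\delta=1/(2K^2)$ about $x^*$. On $V$ we have $\|F'(x)-F'(x^*)\|\le1/(2K)$, and so
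$$\frac{\|x-y\|}{2K}\le\|F(x)-F(y)\|\le K\|x-y\|\qquad(x,y\in V). \tag{2.19}$$
Let $T$ be as in Lemma 2.2. If $T=\lfloor\ell/h\rfloor$, then (2.8) gives $\|F_T\|\le C\sqrt h\le r$. Thus $\|F_T\|\le r$ in every case, and no step is reversed from index $T$ on. By (2.8) and completeness, $\tau(Th)\le2r$ and $\|x_T-x^*\|\le Cr\le\delta/4$.

Suppose that $k\ge T$, that $F_k\ne0$, and that $\sum_{i=T}^{k-1}\|s_i\|\le\delta/2$. Since $h\le\delta/4$, the points $x_T,\dots,x_{k+1}$ lie in $V$. The total length of all steps so far is at most $K+1$. So $\sum_{i\le k}\zeta_i^2\le C$ by Lemma 2.1. For $T\le i\le k$, (2.5) and (2.19) give
$$\lambda_i\|F_i\|=\|B_is_i\|\ge\Big(\frac1{2K}-\zeta_i\Big)\|s_i\|. \tag{2.20}$$
Inserting this in (2.6), and using $2\zeta_i\le1/(4K)+4K\zeta_i^2$, we obtain
$$\|F_{i+1}\|\le\|F_i\|-\Big(\frac1{2K}-2\zeta_i\Big)\|s_i\|\le\|F_i\|-\frac{\|s_i\|}{4K}+4Kh\zeta_i^2. \tag{2.21}$$
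Summation gives $\sum_{i=T}^k\|s_i\|\le4K(r+Ch)\le\delta/2$. By induction, all iterates from $x_T$ on lie in $V$, and
$$\sum_{i\ge T}\|s_i\|\le\delta/2,\qquad \sum_{i\ge0}\zeta_i^2\le C.$$

To bound $S_k$, divide the indices into four classes.

1. There are at most $K/h$ indices $i<T$, and each has $\kappa_i\le2$.
2. At most $C$ indices $i\ge T$ have $\zeta_i>1/(4K)$. For these, $\|s_i\|\le m\|F_i\|$ gives $\kappa_i^2\le(1+Km)^2\le C/h$.
3. At most $1/h$ indices $i\ge T$ have $\zeta_i\le1/(4K)$ and $\|s_i\|=h$. For these, $\kappa_i\le1$ by the first inequality in (2.21).
4. For every remaining index, $\|s_i\|<h$, and (2.20) gives $\|s_i\|\le4K\|F_i\|<m\|F_i\|$. Thus $\|s_i\|<\Delta_i$, so $\lambda_i=1$. By (2.6), $\kappa_i\le4K\zeta_i$.

Each class contributes at most $C/h$ to $S_k$. With (2.17), this proves (2.18). The first three classes are finite. So, unless the algorithm stops, $\lambda_k=1$ for large $k$ and $\kappa_k\to0$. The remaining assertions follow from (2.19). □

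For a constant update parameter, the errors $e_k$ partly cancel. Away from the solution, Algorithm 1 then traces the path to first order, as Euler's method does with exact Jacobians.

**Theorem 2.2** *Let $z$ be a $K$-regular arc with $1/K\le\tau\le K$, let $\theta_k\equiv\theta$, and let $h$ be small. Then $\|x_k-z(kh)\|\le Ch$ for all $k\le\ell/h$.*

**Proof** We keep the notation of the proof of Lemma 2.2. By (2.8), $1/(2K)\le\|F_k\|\le2K$ for $k\le T$. Hence $T=\lfloor\ell/h\rfloor$. By (2.8) and (2.11), $\xi_i\le C\sqrt h$. The first inequality in (2.14) therefore gives
$$\sum_{i<T}\|d_i-v_i\|^2\le C. \tag{2.22}$$
Apply $B_{i+1}-B_i=\theta e_id_i^T$ to $v_i$ to get
$$e_i=\theta^{-1}(B_{i+1}-B_i)v_i+\tfrac12\|d_i-v_i\|^2e_i.$$
Here $\theta^{-1}\le2K$ and $\|v_{i+1}-v_i\|\le Ch$. Summation by parts, (2.9) and (2.22) give
$$\Big\|\sum_{i<j}e_i\Big\|\le C\qquad(j\le T). \tag{2.23}$$
Let $P_i=(I-g_ig_i^T)/\|F_i\|$, the derivative of $y\mapsto y/\|y\|$ at $F_i$. Then $\|P_i\|\le C$, $\|P_{i+1}-P_i\|\le Ch$ and $P_iF_i=0$. By (2.6) and Taylor's formula,
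$$\|g_{i+1}-g_i-hP_ie_i\|\le Ch^2.$$
A second summation by parts, using (2.23), yields $\|g_j-c\|\le Ch$. Hence $\|QF_j\|\le Ch$. The first inequality in (2.15), together with (2.8), now gives $\|w_j\|\le Ch$. Finally, (2.16) and (2.22) give $|\alpha_j|\le Ch$. □

## 3. Restarted Quasi-Newton Method

The radius required in Section 2 depends on the unknown number $K$. Repeating a run with a finer step is a familiar remedy (compare [10]). The bound (2.18) supplies a computable test for doing so.

**Algorithm 2 (Restarted Quasi-Newton Method):**

**Step 0.** Choose $\bar\theta\in[0,1)$, $x_0\in R^n$ and any $B_0\in R^{n\times n}$. Set $h:=1/2$.

**Step 1.** Run Algorithm 1 from $(x_0,B_0)$ with radius $h$. If it stops, stop. Abandon the run as soon as $S_k>h^{-2}$.

**Step 2.** Halve $h$ and return to Step 1.

The next lemma connects Assumption B with regular arcs. Its orientation argument is the classical one of [12, 17].

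**Lemma 3.1** *Let Assumption B hold. Then $\Gamma$ is a half-open arc with an arclength parametrization $z:[0,\ell_*)\to\Gamma$, where $z(0)=x_0$ and $\ell_*\le\infty$. We have $F(z(t))\to0$ as $t\to\ell_*$. For $0<\ell<\ell_*$, the restriction of $z$ to $[0,\ell]$ is $K$-regular for some $K$.*

*If $\bar\Gamma$ contains a solution $x^*$ with $F'(x^*)$ nonsingular, then $\ell_*<\infty$, and setting $z(\ell_*)=x^*$ gives a complete $K$-regular arc for some $K$.*

**Proof** By (iv), $QF'$ has rank $n-1$ on $\Gamma$. So $\{x:QF(x)=0\}$ is a $C^1$ curve near each point of $\Gamma$. At a point of $\Gamma$ where $F=F_0$, the derivative of $c^TF$ along this curve is nonzero, by (iii). Thus $\Gamma$ is a connected one-dimensional manifold whose boundary consists of these points. It is therefore a compact or a half-open arc starting at $x_0$.

Parametrize it by arclength, and write $v=z'$ and $\tau=c^TF(z)$. The matrix
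$$M=\begin{pmatrix}F'(z)&-c\\ v^T&0\end{pmatrix}$$
is nonsingular, because $v$ spans the kernel of $QF'(z)$. It maps $(v,\tau')$ to $(0,1)$. By Cramer's rule,
$$\tau'=\det F'(z)/\det M, \tag{3.1}$$
and $\det M$ has constant sign. We have $\tau'(0)<0$, whereas $\tau'$ would be positive at a second end point. This is incompatible with (3.1) and (iii), so the arc is half-open.

For each $\epsilon>0$, the set $\{x\in\Gamma:\|F(x)\|\ge\epsilon\}$ is compact by (i). Hence $\tau(t)\to0$ as $t\to\ell_*$. On $[0,\ell]$, conditions (R1)–(R4) hold for large $K$ by (ii), compactness and the positivity of $\tau$.

Now let $\phi$ be the local inverse of $F$ at $x^*$. For small $\alpha_0>0$, the arc $\{\phi(\alpha c):0<\alpha<\alpha_0\}$ meets $\Gamma$, and so it lies in $\Gamma$. Since $\tau$ takes arbitrarily small values on this arc, it is a terminal part of $\Gamma$. Thus $\ell_*<\infty$, and $z$ extends to a $C^1$ curve on $[0,\ell_*]$ with $z(\ell_*)=x^*$ and $\tau'(\ell_*)<0$. The ratio $\tau(t)/(\ell_*-t)$ then lies between two positive constants. This gives (R4) and $\|z(t)-x^*\|\le K\tau(t)$ for large $K$. The other conditions again follow by compactness. □

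We can now prove global convergence. No assumption is made on the Jacobian at the solutions.

**Theorem 3.1** *Let Assumption B hold. For every $B_0$, one of the following occurs in Algorithm 2.*

*(a) It stops at a solution of (1.1).*

*(b) There is a last run, and its iterates converge Q-superlinearly to a solution.*

*(c) There are infinitely many runs. The least residual of a run then tends to zero, and the iterates accumulate at a solution in $\bar\Gamma$.*

**Proof** Suppose that some run is infinite. Then $\sum\kappa_k^2\le h^{-2}$, so $\kappa_k\to0$. Since $\|s_k\|\le m\|F_k\|$, the iterates converge to a solution $\bar x$. Let $L_0$ be a Lipschitz constant of $F$ near $\bar x$. For large $k$,
$$\|x_{k+1}-\bar x\|\le m\sum_{i>k}\|F_i\|\le2m\kappa_k\|F_k\|\le2mL_0\kappa_k\|x_k-\bar x\|.$$
This is case (b).

Suppose that there are infinitely many runs. Given $\epsilon>0$, use Lemma 3.1 to choose a $K$-regular arc in $\Gamma$ with $\tau(\ell)<\epsilon$. Once $h$ is small, Lemma 2.2 gives $S_T\le4K/h\le h^{-2}$. So the run reaches $x_T$, and
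$$\|F_T\|\le\max\{r,\ \tau(\ell)+C\sqrt h\},\qquad \operatorname{dist}(x_T,\Gamma)\le C\sqrt h.$$
Both bounds are below $\epsilon$ in all sufficiently late runs. Since $\bar\Gamma$ is compact, (c) follows. □

The next theorem gives the conclusion of [13, Theorems 2.1 and 2.2] under weaker hypotheses, together with a complexity bound.

**Theorem 3.2** *Let Assumption B hold, and let $\bar\Gamma$ contain a solution at which $F'$ is nonsingular. Both hypotheses hold under Assumption A. Then, for every $B_0$, Algorithm 2 stops at a solution of (1.1) or converges Q-superlinearly to one.*

*More precisely, there is an absolute constant $a$ with the following property. If $\bar\Gamma$ is a complete $K$-regular arc, then Algorithm 2 makes at most $a\ln K$ runs. For each $\epsilon\in(0,1/10]$, it finds a point with $\|F(x)\|\le\epsilon\|F_0\|$ within*
$$K^a+a\ln K\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)} \tag{3.2}$$
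*evaluations of $F$.*

**Proof** Under Assumption A, Lemma 3.1 shows that the compact set $\bar\Gamma\subset\Omega$ contains a solution, and $F'$ is nonsingular there. In general, that lemma shows that $\bar\Gamma$ is a complete $K$-regular arc for some $K$.

By Theorem 2.1, there is an absolute constant $a_1\ge1$ such that $h\le K^{-a_1}$ implies $S_k\le K^{a_1}/h\le h^{-2}$ for all $k$. A run with such a radius is never abandoned. Hence there are at most $1+a_1\log_2K$ runs, and each has $h\ge K^{-a_1}/2$. This excludes case (c) of Theorem 3.1.

Put $E=\ln(1/\epsilon)$. Consider a run with radius $h$, and let
$$k=\big\lceil\max\{h^{-4},\ 8E/\ln E\}\big\rceil.$$
If the run has neither stopped nor been abandoned after $k$ steps, then (2.17) gives
$$\frac{\|F_k\|}{\|F_0\|}\le(h^2k)^{-k/2}\le k^{-k/4}\le\epsilon.$$
The last inequality uses $\ln k\ge\frac12\ln E$. Summing these values of $k$ over the runs gives (3.2). □

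The limit need not be the end point of $\Gamma$, since an early run may find another solution. The dimension affects (3.2) only through $K$. Note, however, that the Frobenius norms in (R1) and (R2) may exceed the spectral norms by a factor $\sqrt n$.

We next show that condition (iv) is generic. We use the theorem of Bates [2]: if a mapping from an open subset of $R^{n+1}$ into $R^n$ has a locally Lipschitz continuous derivative, then its critical values form a null set.

**Corollary 3.1** *Let $F'$ be locally Lipschitz continuous on $R^n$. Then Assumption B holds, and so Theorem 3.1 applies, for almost every $x_0$ with the following properties: $F'(x_0)$ is nonsingular, the set $\{x:\|F(x)\|\le\|F_0\|\}$ is bounded, and $\det F'$ does not take both signs on $\{x:F(x)=F_0\}$. If $F'$ is also nonsingular at the solutions of (1.1), then Theorem 3.2 applies.*

**Proof** Let $\Phi(x,t)=F(x)/t$ for $t>0$. At a point where $\Phi=b$, its derivative is $t^{-1}[F'(x),-b]$. Let $Y$ consist of $0$ and the critical values of $\Phi$ and of $F$. This set is null, by the theorems of Bates and Sard. Since $F$ is a local diffeomorphism on $\{x:\det F'(x)\ne0\}$, almost every $x_0$ in that set satisfies $F(x_0)\notin Y$.

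For such an $x_0$, condition (iv) holds and $\det F'$ does not vanish on $\{x:F(x)=F_0\}$. The sign hypothesis then gives (iii). Conditions (i) and (ii) are immediate. By Lemma 3.1, $\bar\Gamma$ contains a solution, which proves the last statement. □

For example, suppose that $F'$ is locally Lipschitz continuous, that $\|F(x)\|\to\infty$ as $\|x\|\to\infty$, and that $\det F'\ge0$ outside a bounded set $D$. Then the corollary covers almost every nonsingular $x_0$ with $F(x_0)\notin F(D)$. For monotone or holomorphic mappings, $D$ may be taken empty.

All sign conditions on $\det F'$ can be avoided by using the fixed point homotopy of Chow, Mallet-Paret and Yorke [7].

**Corollary 3.2** *Let $F'$ be locally Lipschitz continuous, and suppose that $x^TF(x)\ge0$ whenever $\|x\|=R$. Define*
$$G_b(x,t)=\big((1-t)F(x)+t(x-b),\ t\big).$$
*For almost every $b$ with $\|b\|<R$, Theorem 3.1 applies to the equation $G_b=0$ with initial point $(b,1)$. If $F'$ is nonsingular at the solutions of (1.1) with $\|x\|\le R$, then Theorem 3.2 applies as well. The solutions of $G_b=0$ are the points $(x,0)$ with $F(x)=0$.*

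**Proof** We have $G_b(b,1)=(0,1)$. On the Newton path, $0<t\le1$ and the first component $H$ of $G_b$ vanishes. If $\|x\|=R$ and $0<t\le1$, then $x^TH\ge tR(R-\|b\|)>0$. So the path stays in $\{\|x\|<R\}$, which gives (i) and (ii).

The point $(b,1)$ is the only preimage of $(0,1)$, and $\det G_b'(b,1)=1$. This gives (iii).

For $t>0$, we have $H=t(\Phi-b)$ with $\Phi(x,t)=x+(t^{-1}-1)F(x)$. By Bates' theorem, almost every $b$ is a regular value of $\Phi$. For such $b$, the derivative $H'$ has rank $n$ on the path, which is equivalent to (iv). Finally, $\det G_b'(x,0)=\det F'(x)$. □

## 4. Approximate Norm Descent Method along a Nonsingular Path

In the example of Section 2, the Newton path crosses singular points. If it does not, the original line search is adequate once its constants are large. Nothing then needs to be assumed about the rest of the level set.

**Theorem 4.1** *Let conditions (i) and (ii) of Assumption B hold, and let $F'$ be nonsingular on $\bar\Gamma$. Fix a nonsingular $B_0$ and the parameters $\rho,\beta,\bar\theta,\{\eta_k\}$. If $\sigma=\min\{\sigma_1,\sigma_2\}$ is sufficiently large, then the method (2.1)–(2.3) stops at the solution in $\bar\Gamma$ or converges to it Q-superlinearly.*

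**Proof** Assumption B holds. By Lemma 3.1 and (3.1), $F$ maps $\bar\Gamma$ bijectively onto the segment $\Sigma=[0,F_0]$. A local diffeomorphism that is injective on a compact set is injective near that set. So there are $\delta>0$ and a bounded open set $W\supset\bar\Gamma$ that $F$ maps diffeomorphically onto $\{y:\operatorname{dist}(y,\Sigma)<2\delta\}$.

We may assume that, on $W$, $\|F'(x)^{-1}\|\le\gamma$ and $F'$ is Lipschitz continuous in the Frobenius norm with constant $L$. Since $F(W)$ is convex,
$$\|x-y\|\le\gamma\|F(x)-F(y)\|\qquad(x,y\in W). \tag{4.1}$$
The set $W_0=\{x\in W:\operatorname{dist}(F(x),\Sigma)\le\delta\}$ is compact. Let $\delta_0>0$ be its distance from the complement of $W$. Take $\sigma$ so large that $\omega<\delta_0$ in (2.4).

Suppose that $x_0,\dots,x_k\in W_0$. Then the segments $[x_i,x_{i+1}]$, $i\le k$, lie in $W$. Put $\Lambda=\sum_{i\le k}\|s_i\|$ and $Z=\sum_{i\le k}\zeta_i\|s_i\|$. Lemma 2.1, (2.4) and the Cauchy–Schwarz inequality give
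$$Z\le\omega(1-\bar\theta^2)^{-1/2}\big(\|B_0-F'(x_0)\|_F+L\Lambda\big).$$
Equation (2.6) holds with $0<\lambda_i\le1$. It implies $\operatorname{dist}(F_{k+1},\Sigma)\le Z$, and with (4.1) it implies
$$\|s_i\|/\gamma\le\lambda_i\|F_i\|+\zeta_i\|s_i\|\le\|F_i\|-\|F_{i+1}\|+2\zeta_i\|s_i\|.$$
Hence $\Lambda\le\gamma(\|F_0\|+2Z)$. If $\omega$ is below a threshold independent of $k$, the bounds on $Z$ and $\Lambda$ give $Z\le\delta$. Then $x_{k+1}\in W_0$.

By induction, all iterates lie in $W_0$ and $\sum\|s_k\|<\infty$. Assume that the method does not stop. By Lemma 2.1, $\{B_k\}$ is bounded and $\zeta_k\to0$. Thus
$$\epsilon_k:=\|(F'(x_k)-B_k)d_k\|\le\zeta_k+L\|s_k\|\to0.$$
From $\|p_k\|\le\gamma(\|F_k\|+\epsilon_k\|p_k\|)$ we get $\|p_k\|\le2\gamma\|F_k\|$ for large $k$. For such $k$, and for $0<\lambda\le1$ with $\lambda\|p_k\|<\delta_0$, Taylor's formula gives
$$\|F(x_k+\lambda p_k)\|\le\big(1-\lambda+2\gamma\lambda\epsilon_k+2L\gamma^2\lambda^2\|F_k\|\big)\|F_k\|. \tag{4.2}$$
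As $\{F_k\}$ is bounded, (2.3) holds for all large $k$ and all $\lambda$ below a fixed positive number. So $\{\lambda_k\}$ is bounded away from zero. Therefore $p_k\to0$ and $F_k=-B_kp_k\to0$.

Now (4.2) with $\lambda=1$ shows that (2.2) holds for large $k$, and that $\|F_{k+1}\|=o(\|F_k\|)$. The conclusion follows from (4.1). □

For a holomorphic mapping, the real corank of $F'$ is even, so condition (iv) forces nonsingularity on $\Gamma$. By Corollary 3.1, Theorem 4.1 therefore applies to any proper holomorphic system with nonsingular solutions, from almost every nonsingular initial point.

## 5. Final Remark

With a signed steplength and restarts, Broyden's direction and update converge under hypotheses of the kind used for the global Newton method, although $B_k$ is never required to approximate the Jacobian. The method is not norm descent. Superlinear convergence is guaranteed only when the path ends at a nonsingular solution, and $K$ can be very large for a long or badly conditioned path. We have not optimized the exponent in (3.2) or the powers of $h$ in Procedure 1, and we make no claim about practical efficiency. It would be useful to find the best exponent, and a rule that adapts the radius within a run.

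## References

[1] E.L. Allgower and K. Georg, *Numerical Continuation Methods: An Introduction*, Springer, Berlin, 1990.

[2] S.M. Bates, *Toward a precise smoothness hypothesis in Sard's theorem*, Proc. Amer. Math. Soc., 117 (1993), pp. 279-283.

[3] F.H. Branin, *Widely convergent method for finding multiple solutions of simultaneous nonlinear equations*, IBM J. Res. Develop., 16 (1972), pp. 504-522.

[4] C.G. Broyden, *A class of methods for solving nonlinear simultaneous equations*, Math. Comput., 19 (1965), pp. 577-593.

[5] C.G. Broyden, J.E. Dennis and J.J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl., 12 (1973), pp. 223-245.

[6] O. Burdakov and A. Kamandi, *Multipoint secant and interpolation methods with nonmonotone line search for solving systems of nonlinear equations*, Appl. Math. Comput., 338 (2018), pp. 421-431.

[7] S.N. Chow, J. Mallet-Paret and J.A. Yorke, *Finding zeroes of maps: homotopy methods that are constructive with probability one*, Math. Comput., 32 (1978), pp. 887-899.

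[8] K. Georg, *On tracing an implicitly defined curve by quasi-Newton steps and calculating bifurcation by local perturbations*, SIAM J. Sci. Statist. Comput., 2 (1981), pp. 35-50.

[9] A. Griewank, *The "global" convergence of Broyden-like methods with a suitable line search*, J. Austral. Math. Soc. Ser. B, 28 (1986), pp. 75-92.

[10] M.W. Hirsch and S. Smale, *On algorithms for solving $f(x)=0$*, Comm. Pure Appl. Math., 32 (1979), pp. 281-312.

[11] R. Jiang and A. Mokhtari, *Online learning guided quasi-Newton methods with global non-asymptotic convergence*, arXiv:2410.02626, 2024.

[12] H.B. Keller, *Global homotopies and Newton methods*, in Recent Advances in Numerical Analysis, Academic Press, New York, 1978, pp. 73-94.

[13] D.H. Li and M. Fukushima, *A derivative-free line search and global convergence of Broyden-like method for nonlinear equations*, Optim. Methods Softw., 13 (2000), pp. 181-201.

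[14] D. Lin, H. Ye and Z. Zhang, *Explicit superlinear convergence rates of Broyden's methods in nonlinear equations*, arXiv:2109.01974, 2021.

[15] J.J. Moré and J.A. Trangenstein, *On the global convergence of Broyden's method*, Math. Comput., 30 (1976), pp. 523-540.

[16] R. Saigal, *On the convergence rate of algorithms for solving equations that are based on methods of complementary pivoting*, Math. Oper. Res., 2 (1977), pp. 108-124.

[17] S. Smale, *A convergent process of price adjustment and global Newton methods*, J. Math. Econom., 3 (1976), pp. 107-120.

[18] A. Themelis and P. Patrinos, *SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators*, arXiv:1609.06955, 2016.
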